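\documentclass[prx,twocolumn,amssymb]{revtex4-2}
\usepackage{amsmath,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eqnref}[1]{Eq.\,\eqref{#1}}

\begin{document}

\title{Exact Separability Threshold for the Toric Code under Dephasing:\\ Entanglement Range from the Nishimori Correlation Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong enough dephasing turns the toric code into a mixture of short-range entangled states. This separability transition has been conjectured to occur at the critical point of the random-bond Ising model (RBIM) on the Nishimori line, but proofs have been limited to weak or strong noise. We locate the transition exactly for the square-lattice toric code under Pauli-$Z$ errors. It occurs at the error rate $p_c$ where the correlation length $\xi$ of the paramagnetic RBIM diverges. On an $L\times L$ torus, the smallest circuit range that suffices to prepare the decohered state is of order $\xi\log L$ above $p_c$, with universal constants in both bounds. At and below $p_c$ it is at least a power of $L$, even with free ancillas and global classical randomness. We also show that the coherent information decays exponentially in $L$ exactly above $p_c$, at a rate of order $1/\xi$.
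\end{abstract}

\maketitle

\emph{Introduction.}--- A topological code protects information by means of long-range entanglement. Decoherence eventually removes both, and a basic problem in the theory of mixed states is to find where each disappears. For the toric code under Pauli errors, the fate of the information is governed by the random-bond Ising model (RBIM) on the Nishimori line~\cite{Dennis,Nishimori,Fan}. Lee~\cite{Lee} made this relation exact by diagonalizing the decohered state and expressing its coherent information through RBIM partition functions.

The entanglement is harder to control. A mixed state is called separable, or short-range entangled, if it is close to a mixture of states made by shallow circuits~\cite{Hastings}. To decide this property one must either build the circuits or exclude every possible decomposition. Chen and Grover~\cite{ChenGrover} proposed an explicit decomposition and argued that the dephased toric code becomes separable at the RBIM critical point; see also Ref.~\cite{Wang}. Rigorous results cover the two ends of the phase diagram. Long-range entanglement survives weak noise~\cite{KimMcGinley}, and separability holds for sufficiently strong dephasing~\cite{Manoj}. The conditional mutual information is known to decay exponentially for error rates below about $0.029$ and above about $0.146$~\cite{Yang}. None of these results reaches the transition, which numerics place near $0.109$~\cite{Honecker}.

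In this work, we determine the separability threshold of the dephased toric code. It equals the point $p_c$ at which the correlation length $\xi$ of the paramagnetic RBIM diverges, and $\xi$ fixes the optimal circuit range up to a universal factor. Both directions follow from two inequalities for planar Ising models with couplings of arbitrary sign. When $\xi$ is finite, they let us prepare the states of Ref.~\cite{ChenGrover} by local rotations. When $\xi$ is infinite, they provide a dressed Wilson loop whose expectation value decays at most as a power of its size. Many such weak loops together exclude all decompositions.

Throughout, the critical point is defined by the correlation length. We show that the decoding threshold is at most $p_c$. Equality would follow if the RBIM has a single transition on the Nishimori line. This is generally expected, but we neither prove nor assume it.

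\emph{Model.}--- Qubits sit on the $2L^2$ edges of a square lattice on the torus. The stabilizers are $A_v=\prod_{e\ni v}Z_e$ for vertices $v$ and $B_f=\prod_{e\in f}X_e$ for faces $f$. Let $\rho_0$ be any state on the code space, and set
\begin{equation}
\rho=\cE^x\circ\cE^z[\rho_0],
\end{equation}
where $\cE^z$ and $\cE^x$ apply $Z_e$ and $X_e$ independently with probabilities $p_z$ and $p_x$. We fix $p=p_z\in(0,1/2)$ and write $t=1-2p$.

Distances are measured in the sup norm. A circuit consists of layers of gates with disjoint supports. Its \emph{range} is the sum, over layers, of the largest gate diameter. Let $\mathcal S_r$ be the set of all mixtures of states obtained from product states by circuits of range at most $r$. Each site may carry any number of ancillas, which are discarded at the end. We study the trace distance
\begin{equation}
d_r(\rho)=\inf_{\varrho\in\mathcal S_r}\tfrac12\|\rho-\varrho\|_1,
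\end{equation}
which is nonincreasing in $r$.

The RBIM on a finite graph $G$, with bonds $J_e=\pm1$, has Gibbs average $\av{\cdot}$ and partition function
\begin{equation}
\mathcal Z(J)=2^{-|V(G)|}\sum_\sigma\prod_{e=uv}(1+tJ_e\sigma_u\sigma_v).
\end{equation}
Let the errors $\eta_e=\pm1$ be independent and equal to $-1$ with probability $p$. Let the spins $\sigma$ be uniform, and put $J_e=\eta_e\sigma_u\sigma_v$. Then $J$ has probability proportional to $\mathcal Z(J)$, and the law of $\sigma$ given $J$ is the Gibbs measure. We write $\E$ for the average in this ensemble. On gauge-invariant quantities, $\E$ is the usual disorder average on the Nishimori line~\cite{Nishimori}.

Let $\tau_G(x,y)=\E|\av{\sigma_x\sigma_y}|$, and let $\tau$ be its supremum over finite $G\subset\mathbb Z^2$. The correlation length $\xi\in(0,\infty]$ is defined by
\begin{equation}\label{eq:xi}
\frac1\xi=-\lim_{n\to\infty}\frac1n\log\max_{\|x\|=n}\tau(0,x).
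\end{equation}
The Supplementary Material (SM) shows that the limit exists, and that there is a number
\begin{equation}\label{eq:pc}
0.028\le p_c\le\tfrac12-\tfrac1{2\sqrt2}\approx0.1464
\end{equation}
such that $\xi<\infty$ exactly when $p>p_c$. Moreover $\xi\to\infty$ as $p\downarrow p_c$. Our main result is the following.

\begin{theorem}
Fix $0<p_z<1/2$ and let $\xi=\xi(p_z)$. As $L\to\infty$, uniformly in the code state $\rho_0$:

\noindent{\rm(i)} If $p_z>p_c$, then for every $p_x$ we have $d_r(\rho)\to0$ when $r\ge130\,\xi\log L$.

\noindent{\rm(ii)} If $p_z>p_c$ and $p_x=0$, then $d_r(\rho)\to1$ when $r\le\frac1{300}\,\xi\log L$.

\noindent{\rm(iii)} If $p_z\le p_c$ and $p_x\le0.028$, then $d_r(\rho)\to1$ when $r\le L^{1/150}$.
\end{theorem}

The constants are not optimized. By lattice duality, the same statements hold with $p_x$ and $p_z$ exchanged.

\emph{Planarity.}--- Frustration invalidates the usual ferromagnetic correlation inequalities. The following substitutes hold for each bond configuration separately. We write $\av{\,\cdot\,|\sigma_B}$ for the Gibbs average conditioned on the spins in $B$.

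\begin{lemma}
Consider a zero-field Ising model with arbitrary real couplings on a finite connected plane graph. Let $B$ be a set of vertices on one face. For every vertex $x$,
\begin{equation}\label{eq:odd}
\big\langle\,|\av{\sigma_x|\sigma_B}|\,\big\rangle\le\sum_{b\in B}|\av{\sigma_x\sigma_b}|.
\end{equation}
If $x$ and $y$ lie on a common face $f$, then
\begin{equation}\label{eq:even}
\big\langle\,|\av{\sigma_x\sigma_y|\sigma_B}-\av{\sigma_x\sigma_y}|\,\big\rangle
\le\Big(\frac{\mathcal Z'}{\mathcal Z}\Big)^{2}\sum_{b\in B}|\av{\sigma_x\sigma_b}'|.
\end{equation}
Here primes denote the model with couplings reversed along a dual path from $f$ to the face containing $B$.
\end{lemma}

The proof, given in the SM, combines Wick's rule for planar Ising correlators~\cite{KadanoffCeva,GBK,ADTW} with a Fourier transform on $B$.

Let $\Lambda_n$ be the graph formed by the edges with an endpoint in $(-n,n)^2$. Its boundary $\partial\Lambda_n$ consists of its vertices of norm $n$, of which there are fewer than $8n$. Define
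\begin{equation}
\tau_G(x,B)=\E|\av{\sigma_x|\sigma_B}|,\quad\theta_n=\tau_{\Lambda_n}(0,\partial\Lambda_n).
\end{equation}
\eqnref{eq:odd} implies $\theta_{n+m}\le8n\,\theta_n\theta_m$, a finite-size criterion in the tradition of Hammersley, Simon and Lieb~\cite{Hammersley,SimonLieb}. As shown in the SM, it follows that
\begin{equation}\label{eq:theta}
\frac{e^{-n/\xi}}{8n}\le\theta_n\le e^{-n/\xi+o(n)}.
\end{equation}
The upper bound will give the circuit, and the lower bound will give the obstruction.

\emph{Decomposition.}--- We use the basis $\ket J$ in which $X_e=J_e$ and $Z_e$ reverses $J_e$. The operator $A_v$ is then the gauge transformation at $v$, and $B_f$ measures frustration. Call a configuration $K$ flat if it has no frustrated face. Flat configurations fall into four gauge classes, labeled by their holonomies $\bm a\in\mathbb Z_2^2$.

Let $P_{\bm a}$ be the law of $J=\eta K$ with $K$ uniform in the class $\bm a$, and let $\bar P=\frac14\sum_{\bm a}P_{\bm a}$. Up to normalization, these probabilities are the partition functions that form the spectrum in Ref.~\cite{Lee}. Following Ref.~\cite{ChenGrover}, we consider
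\begin{equation}
\ket\Psi=\sum_J\sqrt{\bar P(J)}\,\ket J.
\end{equation}

Let $\ket{\bm m}$ be the normalized uniform superposition of all $J$ with frustration pattern $\bm m$, and let $\pi_{\bm m}$ be the probability that $\eta$ has this pattern. The state $\ket{\bm 0}$ is the code state with both logical $Z$ operators equal to one. We have
\begin{equation}
\cE^z[\ket{\bm0}\bra{\bm0}]=\sum_{\bm m}\pi_{\bm m}\ket{\bm m}\bra{\bm m},\quad\ket\Psi=\sum_{\bm m}\sqrt{\pi_{\bm m}}\ket{\bm m}.
\end{equation}
The first state therefore arises from the second by applying each $B_f$ with probability $1/2$.

For a general code state, put $Z_J=\prod_{e:J_e=-1}Z_e$. Gauge transformations fix the code space pointwise, so
\begin{equation}
\cE^z[\rho_0]=\sum_JP_{\bm0}(J)\,Z_J\rho_0Z_J.
\end{equation}
Replacing $P_{\bm0}$ by $\bar P$ changes this state by at most the total variation distance $d_{\rm TV}(P_{\bm0},\bar P)$. The replacement amounts to dephasing $\rho_0$ in the eigenbasis of the logical $Z$ operators. Each vector of that basis is a Pauli-$X$ string applied to $\ket{\bm0}$. Pauli conjugation commutes with $\cE^z$, and $\cE^x$ only adds further Pauli-$X$ strings. Since single-qubit gates cost no range,
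\begin{equation}\label{eq:reduce}
d_r(\rho)\le d_{\rm TV}(P_{\bm0},\bar P)+d_r(\ket\Psi\bra\Psi).
\end{equation}

\emph{Preparation.}--- We first show that $J$ can be sampled one edge at a time, in any order, using only nearby edges. Fix $2\le\ell<L/2$. For an edge $e=xy$ with left or lower endpoint $x$, let $\Lambda(e)=x+\Lambda_\ell$, with boundary $B$. Let $S$ be any set of other edges. Write $m_e=\av{\sigma_x\sigma_y}$ for the correlation in the model containing only the edges of $S\cap\Lambda(e)$.

In each class $\bm a$ we may write $K_{uv}=K^0_{uv}\sigma_u\sigma_v$, where $\sigma$ is uniform and $K^0=1$ on $\Lambda(e)$. Given $\sigma_B$, the inside of $\Lambda(e)$ is independent of the outside. Jensen's inequality then gives
\begin{equation}
\E\big|\,\E[J_e|J_S]-t\,m_e\big|\le\E D,
\end{equation}
where $D$ is the left side of \eqnref{eq:even} on $\Lambda(e)$, with the couplings outside $S$ set to zero.

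Since $D\le1$, we can bound $D$ by the square root of the right side of \eqnref{eq:even}. This leaves a single factor $\mathcal Z'/\mathcal Z$. Bonds are distributed in proportion to $\mathcal Z$, so this factor exactly undoes the reversal of couplings. Hence
\begin{equation}\label{eq:eps}
\E D\le\E\Big(\sum_{b\in B}|\av{\sigma_x\sigma_b}|\Big)^{1/2}\le\sqrt{8\ell\,\theta_\ell}=:\epsilon_\ell.
\end{equation}

Now order the edges, take $S$ to be the set of edges preceding $e$, and define the probability distribution
\begin{equation}
Q(J)=\prod_e\frac{1+t\,m_eJ_e}{2}.
\end{equation}
Couple $P_{\bm a}$ and $Q$ edge by edge. The probability that they first disagree at a given edge is at most $\epsilon_\ell/2$. Thus
\begin{equation}\label{eq:TV}
d_{\rm TV}(P_{\bm a},Q)\le L^2\epsilon_\ell\quad\text{for every }\bm a.
\end{equation}

Next we run this sampler coherently~\cite{GroverRudolph}. Start with $X_e=1$ on every edge. In the chosen order, rotate qubit $e$ to $\sum_{J_e}\sqrt{(1+t\,m_eJ_e)/2}\,\ket{J_e}$, controlled on the earlier qubits of $\Lambda(e)$. The output is $\ket\Phi=\sum_J\sqrt{Q(J)}\ket J$.

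A block ordering, as in Refs.~\cite{BrandaoKastoryano,SangHsieh}, keeps the range small. For $L\ge6\ell$, cut the torus into rectangles with sides between $3\ell$ and $6\ell$, using even numbers of rows and columns. Color each rectangle by the parities of its row and column. Assign each edge to the rectangle containing its endpoint $x$, and order the edges first by color and then by rectangle. The rotations of one rectangle form a gate of diameter at most $8\ell$, and gates of the same color have disjoint supports. The range is therefore at most $32\ell$.

\eqnref{eq:TV} gives $\av{\Psi|\Phi}\ge1-d_{\rm TV}(\bar P,Q)\ge1-L^2\epsilon_\ell$. With \eqnref{eq:reduce}, we obtain
\begin{equation}\label{eq:upper}
d_{32\ell}(\rho)\le2L^2\epsilon_\ell+\sqrt{2L^2\epsilon_\ell}.
\end{equation}

\emph{Dressed Wilson loop.}--- For the converse, we need a gauge-invariant loop that stays away from its own center and still has a sizable expectation value. We assemble it from triangles.

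By \eqnref{eq:odd}, some $b\in\partial\Lambda_n$ has $\tau_{\Lambda_n}(0,b)\ge\theta_n/(8n)$. Move $b$ to the origin, with the box above it. The box then lies in the upper half-plane and uses no edge of the horizontal axis. Let $\Delta_n$ be the graph of edges in the triangle $\{|u_1|+u_2\le n,\ u_2\ge0\}$, omitting the edges of its base. It has $2n-1$ vertices on its slanted sides, and every path in the box from the origin to the former center meets one of them. We condition on these spins, use the screening property (SM), and apply \eqnref{eq:odd} to $\Delta_n$. This gives a vertex $b'$ on a slanted side with
\begin{equation}\label{eq:kappa}
\tau_{\Delta_n}(0,b')\ge\kappa_n:=\frac{\theta_n}{16n^2}\ge\frac{e^{-n/\xi}}{128\,n^3}.
\end{equation}
By symmetry we may assume that $b'$ lies on the right side.

Let $w(J)=\operatorname{sgn}\av{\sigma_0\sigma_{b'}}$, computed on $\Delta_n$, with $\operatorname{sgn}0=0$. A gauge transformation at $v$ reverses $w$ if $v\in\{0,b'\}$ and preserves it otherwise. Thus $w$ transforms as an open Wilson line, and
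\begin{equation}
\E\,w(\eta)=\E[\sigma_0\sigma_{b'}w(J)]=\tau_{\Delta_n}(0,b')\ge\kappa_n.
\end{equation}

Reflect $\Delta_n$ in its right side. The two copies fill the triangle with corners $(-n,0)$, $(n,0)$ and $(n,2n)$, which we call a \emph{tile}. The product of their two functions $w$ is a Wilson line joining the midpoints $(0,0)$ and $(n,n)$ of the legs of the tile. It uses no edge lying along a side of the tile.

Twelve tiles fill the ring $2n\le|u_1|+|u_2|\le4n$. Those in the first quadrant have their right angles at $(2n,0)$, $(2n,2n)$ and $(0,2n)$. Their Wilson lines join up as
\begin{equation}
(3n,0)\to(2n,n)\to(n,2n)\to(0,3n),
\end{equation}
and the other quadrants follow by rotation. Let $W_1$ and $W_2$ be the products of the lines in the upper and lower halves of the ring, regarded as diagonal operators. Each anticommutes with $A_v$ at $v=(\pm3n,0)$ and commutes with every other $A_v$. The product $W=W_1W_2$ is gauge invariant and has norm at most one.

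On a code state with $Z$ errors $\eta$, the operator $W$ takes the value $W(\eta)$, because flat configurations are pure gauge on a disk containing the ring. Its $24$ factors use disjoint sets of edges, so
\begin{equation}\label{eq:omega}
\operatorname{tr}(\rho W)\ge\omega:=\kappa_n^{24}.
\end{equation}

\emph{Entanglement witness.}--- Take an integer $r\ge1$ and set $n=6r$. Let $R$ be the set of vertices in the rectangle $[0,6n]\times[-3n,3n]$. For $p_x=0$ we put $U=\prod_{v\in R}A_v$. This is a Pauli-$Z$ loop along the boundary of $R$, and it equals one in $\rho$. For $p_x>0$ we multiply it by a sign computed from nearby stars, as described in the SM. In either case, $U$ is a Hermitian unitary supported within distance $n+1$ of the boundary of the rectangle. It anticommutes with $W_1$ and commutes with $W$. Let $q_n$ be the probability that $U=-1$ in $\rho$. Then $q_n=0$ for $p_x=0$, and $q_n$ decays exponentially in $n$ for $p_x\le0.028$.

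Although $U$ and $W$ commute, a short-range entangled state cannot make both large. We claim that every state $V\ket0$, with $\ket0$ a product state including the ancillas and $V$ of range $r$, satisfies
\begin{equation}\label{eq:uncertainty}
\av U^2+\av W^2\le1.
\end{equation}
This is a quantitative form of the braiding arguments in Refs.~\cite{BHV,Haah}.

To prove it, write $\tilde O=V^\dagger OV$. The operator $\tilde O$ is supported in $N(O)$, the $r$-neighborhood of the support of $O$. A point of $N(W_1)\cap N(W_2)$ has $|u_2|\le r$ and $2n-3r\le|u_1|\le4n+2r$, so it lies outside $N(U)$. Therefore $C=N(U)\cap N(W_2)$ is disjoint from $N(W_1)$. Define
\begin{equation}
O=\bra{0_C}\tilde U\ket{0_C}\otimes\mathbb I_C.
\end{equation}
This operator is Hermitian, has norm at most one, and obeys $\bra0O\ket0=\av U$. It anticommutes with $\tilde W_1$, which acts trivially on $C$. It commutes with $\tilde W_2$, since their supports are disjoint. Hence $O$ anticommutes with $\tilde W$, and
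\begin{equation}
\big(\av U\,O+\av W\,\tilde W\big)^2\le\av U^2+\av W^2.
\end{equation}
The operator in parentheses has expectation $\av U^2+\av W^2$ in $\ket0$, which proves \eqnref{eq:uncertainty}.

Now consider the observable
\begin{equation}
T=\frac\omega2\,W-\frac{1-U}2,
\end{equation}
whose spectrum lies in an interval of length two. In the state $V\ket0$, put $q=(1-\av U)/2$. \eqnref{eq:uncertainty} gives $\av W\le2\sqrt q$, so
\begin{equation}
\av T\le\omega\sqrt q-q\le\omega^2/4.
\end{equation}
In contrast, \eqnref{eq:omega} gives $\operatorname{tr}(\rho T)\ge3\omega^2/8$ whenever $q_n\le\omega^2/8$.

This gap is small, but it recurs throughout the torus, as in the overlap bounds of Ref.~\cite{LiLeeYoshida}. Place $M=\lfloor L/(12n)\rfloor^2$ translates of $T$ on a grid of spacing $12n$. Their $r$-neighborhoods are disjoint, so their measurement outcomes are independent in $V\ket0$. They are also independent in $\rho$, where they depend on disjoint sets of errors.

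Accept a state if the average outcome exceeds $5\omega^2/16$. By Hoeffding's inequality, $\rho$ is rejected with probability at most $e^{-M\omega^4/512}$. Every $V\ket0$ is accepted with at most the same probability. The test does not depend on $V$, so the latter bound extends to all of $\mathcal S_r$. We conclude that
\begin{equation}\label{eq:lower}
d_r(\rho)\ge1-2e^{-M\omega^4/512}\quad\text{if }q_n\le\omega^2/8.
\end{equation}
By \eqnref{eq:kappa}, there is a universal $c>0$ such that, for $L\ge12n$,
\begin{equation}\label{eq:M}
M\omega^4\ge c\,L^2\,r^{-290}\,e^{-576\,r/\xi}.
\end{equation}

\emph{Separability threshold.}--- We can now prove the theorem. Since $d_r$ is monotone, it suffices to treat the extreme value of $r$ in each statement, rounded to an integer.

\vspace{2pt}\noindent{\bf(1)} $p_z>p_c$: Here $\xi<\infty$, and \eqnref{eq:theta} gives $\epsilon_\ell\le e^{-\ell/(2\xi)+o(\ell)}$. For $\ell=\lfloor\frac{130}{32}\xi\log L\rfloor$ we get $L^2\epsilon_\ell\le L^{-1/32+o(1)}$, so \eqnref{eq:upper} proves (i). For $p_x=0$ and $r=\lceil\xi\log L/300\rceil$, the right side of \eqnref{eq:M} is $L^{0.08-o(1)}$. \eqnref{eq:lower} then proves (ii).

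\vspace{2pt}\noindent{\bf(2)} $p_z\le p_c$: Here $\xi=\infty$, so $\omega$ is bounded below by an inverse power of $n$. For $p_x\le0.028$, the condition $q_n\le\omega^2/8$ therefore holds at large $n$. With $r=\lceil L^{1/150}\rceil$, the right side of \eqnref{eq:M} grows as $L^{1/15}$. \eqnref{eq:lower} proves (iii). \hfill$\square$

\vspace{2pt}
In particular, the decomposition of Ref.~\cite{ChenGrover} has the optimal threshold: under pure dephasing, no other decomposition has polylogarithmic range at a lower error rate. By \eqnref{eq:pc}, separability sets in strictly before the R\'enyi-2 transition at $p\approx0.178$~\cite{Fan}.

\emph{Coherent information.}--- The same estimates control the logical information. For $p_x=0$, the formula of Ref.~\cite{Lee} gives $I_c$ as $2\log2$ minus the entropy of the homology class of the error given its syndrome. Equivalently, $I_c$ is the mutual information between a uniform class $\bm a$ and $J\sim P_{\bm a}$. Since $|P_{\bm a}-\bar P|\le3\bar P$, \eqnref{eq:TV} with $\ell=\lfloor(L-1)/2\rfloor$ gives
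\begin{equation}
I_c\le\frac14\sum_{\bm a,J}\frac{[P_{\bm a}(J)-\bar P(J)]^2}{\bar P(J)}\le12L^2\epsilon_\ell.
\end{equation}

For a lower bound, set $n=\lfloor L/4\rfloor$. Take one tile and its rotation by $\pi$ about $(n,n)$, together with the reflections of both in the line $u_2=2n$. These four tiles carry a Wilson line from $(0,0)$ to $(0,4n)$. At most three bare edges close it around the torus. The resulting loop is bounded by one, and its mean under $P_{\bm a}$ is $(-1)^{a_2}\omega'$ with $\omega'\ge t^3\kappa_n^8$. Pinsker's inequality gives $I_c\ge\frac12t^6\kappa_n^{16}$. Together, the two bounds yield
\begin{equation}\label{eq:Ic}
c(p)\,L^{-48}e^{-4L/\xi}\le I_c\le e^{-L/(4\xi)+o(L)}
\end{equation}
for some $c(p)>0$. Thus the dephased toric code is separable at logarithmic range if and only if its coherent information vanishes exponentially in $L$.

\emph{Conclusion.}--- We have shown that the dephased toric code becomes separable exactly where the Nishimori correlation length becomes finite. This length has two operational meanings. Up to universal factors, it sets both the circuit range needed to prepare the state and the decay length of the coherent information. The state at $p_c$ itself is long-range entangled. If the RBIM had an intermediate phase with power-law correlations, the state would be long-range entangled throughout that phase.

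The condition $p_x\le0.028$ enters only through $q_n$. Statement (iii) therefore holds at any $p_x$ for which the loop $U$ can be corrected from nearby stars with superpolynomially small error. We have not treated the case in which both error rates are critical. For correlated $X$ and $Z$ errors and for $\mathbb Z_q$ toric codes, the Lemma would need a replacement, since the corresponding spin models are not free fermions.

\begin{thebibliography}{99}
\bibitem{Dennis} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. {\bf43}, 4452 (2002).
\bibitem{Nishimori} H. Nishimori, Prog. Theor. Phys. {\bf66}, 1169 (1981).
\bibitem{Fan} R. Fan, Y. Bao, E. Altman, and A. Vishwanath, PRX Quantum {\bf5}, 020343 (2024).
\bibitem{Lee} J. Y. Lee, Phys. Rev. Lett. {\bf134}, 250601 (2025), arXiv:2402.16937.
\bibitem{Hastings} M. B. Hastings, Phys. Rev. Lett. {\bf107}, 210501 (2011).
\bibitem{ChenGrover} Y.-H. Chen and T. Grover, Phys. Rev. Lett. {\bf132}, 170602 (2024), arXiv:2309.11879.
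\bibitem{Wang} T.-T. Wang, M. Song, Z. Y. Meng, and T. Grover, arXiv:2407.20500.
\bibitem{KimMcGinley} S. W. P. Kim and M. McGinley, arXiv:2607.21706.
\bibitem{Manoj} N. Manoj, Z. Weinstein, and J. Alicea, arXiv:2607.28740.
\bibitem{Yang} T.-H. Yang, A. D. Kim, A. Vijay, and J. Y. Lee, arXiv:2610.22357.
\bibitem{Honecker} A. Honecker, M. Picco, and P. Pujol, Phys. Rev. Lett. {\bf87}, 047201 (2001).
\bibitem{KadanoffCeva} L. P. Kadanoff and H. Ceva, Phys. Rev. B {\bf3}, 3918 (1971).
\bibitem{GBK} J. Groeneveld, R. J. Boel, and P. W. Kasteleyn, Physica A {\bf93}, 138 (1978).
\bibitem{ADTW} M. Aizenman, H. Duminil-Copin, V. Tassion, and S. Warzel, Invent. Math. {\bf216}, 661 (2019).
\bibitem{Hammersley} J. M. Hammersley, Ann. Math. Statist. {\bf28}, 790 (1957).
\bibitem{SimonLieb} B. Simon, Commun. Math. Phys. {\bf77}, 111 (1980); E. H. Lieb, \emph{ibid.} {\bf77}, 127 (1980).
\bibitem{GroverRudolph} L. Grover and T. Rudolph, arXiv:quant-ph/0208112.
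\bibitem{BrandaoKastoryano} F. G. S. L. Brand\~ao and M. J. Kastoryano, Commun. Math. Phys. {\bf365}, 1 (2019).
\bibitem{SangHsieh} S. Sang and T. H. Hsieh, Phys. Rev. Lett. {\bf134}, 070403 (2025).
\bibitem{BHV} S. Bravyi, M. B. Hastings, and F. Verstraete, Phys. Rev. Lett. {\bf97}, 050401 (2006).
\bibitem{Haah} J. Haah, Commun. Math. Phys. {\bf342}, 771 (2016).
\bibitem{LiLeeYoshida} Z. Li, D. Lee, and B. Yoshida, Phys. Rev. X {\bf15}, 021090 (2025).
\bibitem{InfoPerc} E. Abbe and E. Boix-Adser\`a, Ann. Appl. Probab. {\bf30}, 1066 (2020); Y. Polyanskiy and Y. Wu, Math. Stat. Learn. {\bf3}, 1 (2020).
\bibitem{Kesten} H. Kesten, Commun. Math. Phys. {\bf74}, 41 (1980).
\end{thebibliography}

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\section{Review of the Nishimori line}

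In the ensemble of the main text, $\av{\sigma_x|\sigma_B}=\E[\sigma_x|J,\sigma_B]$. When $B=\{y\}$, spin-flip symmetry gives $\tau_G(x,B)=\tau_G(x,y)$. We use three standard facts.

\emph{Contraction.} A gauge transformation by $\sigma$ turns $J$ into $\eta$ and makes all spins in $B$ positive. Thus $|\av{\sigma_x|\sigma_B}|$ depends only on $\eta$. It equals the absolute magnetization with bonds $\eta$ and plus boundary conditions on $B$. Consequently
\begin{equation}\label{eq:contract}
\tau_G(x,B)=\tau_{G/B}(x,[B]),
\end{equation}
where $G/B$ is obtained by merging $B$ into one vertex $[B]$.

\emph{Monotonicity.} By Jensen's inequality, the mean absolute value of a conditional expectation cannot decrease when more variables are revealed. Hence $\tau_G(x,B)$ is nondecreasing in $G$ and $B$. It is nonincreasing in $p$, because a larger $p$ is obtained by adding independent noise to $J$.

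\emph{Screening.} Suppose that every path in $G$ from $x$ to $B'$ meets $B$. Let $H$ be a graph containing every edge that can be reached from $x$ in $G$ without passing through $B$. Revealing $\sigma_B$ and using the Markov property gives $\tau_G(x,B')\le\tau_H(x,B)$. In particular, $\theta_n$ is nonincreasing in $n$, and $\tau(0,x)\le\theta_n$ whenever $\|x\|\ge n$.

Finally, the ordinary quenched correlation with bonds $\eta$ equals $\E\av{\sigma_x\sigma_y}^2$~\cite{Nishimori}, which lies between $\tau_G(x,y)^2$ and $\tau_G(x,y)$. Using it in \eqnref{eq:xi} would change $\xi$ by at most a factor of two and would give the same $p_c$.

\section{Proof of the planar inequalities}

Let $t_e\in(-1,1)$ be the hyperbolic tangent of the coupling on $e$. For an edge set $\gamma$, let $\partial\gamma$ be its set of odd-degree vertices and let $t^\gamma=\prod_{e\in\gamma}t_e$. The high-temperature expansion reads
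\begin{equation}
\mathcal Z\av{\sigma_A}=\sum_{\partial\gamma=A}t^\gamma,\qquad\sigma_A=\prod_{v\in A}\sigma_v.
\end{equation}

Draw the graph inside a disk, with $B$ on the outer face. Join each vertex of $B$ to the boundary circle by a new edge of weight one, called a leg, without creating crossings. Attach legs to $x$ and $y$ as well, starting in $f$ and running side by side along the chosen dual path. For \eqnref{eq:odd}, take any face $f$ at $x$ and omit $y$. We name the end of each leg after its vertex. After choosing an orientation and relabeling $B$, the ends appear on the circle in the order $x,y,b_1,b_2,\ldots$

For a set $C$ of ends, define
\begin{equation}
F(C)=\sum_{\partial\gamma=C}t^\gamma(-1)^{\mathrm{cr}(\gamma)},
\end{equation}
where $\mathrm{cr}(\gamma)$ counts crossings between edges of $\gamma$. The legs at $x$ and $y$ each cross exactly the edges on the dual path. Hence $F(C)=\mathcal Z'\av{\sigma_C}'$ if $C$ contains exactly one of $x,y$, and $F(C)=\mathcal Z\av{\sigma_C}$ otherwise.

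\subsection{Wick's rule}

For $C=\{c_0,c_1,\ldots,c_k\}$ in circular order, with $k$ odd, we have
\begin{equation}\label{eq:wick}
F(\emptyset)F(C)=\sum_{j=1}^k(-1)^{j-1}F(\{c_0,c_j\})\,F(C\setminus\{c_0,c_j\}).
\end{equation}
This identity is classical~\cite{KadanoffCeva,GBK,ADTW}. We include a proof to fix the signs and to show that the couplings need not be positive.

Replace each vertex of degree above three by a small planar trivalent tree with edges of weight one. An even subset of the incident edges has a unique completion in this tree, so $F$ is unchanged. Expand each product in \eqnref{eq:wick} as a sum over pairs $(\gamma_1,\gamma_2)$. The symmetric difference $\gamma_1\triangle\gamma_2$ consists of vertex-disjoint loops and paths, and the paths pair up the points of $C$.

Let $\pi$ be one of these paths, joining $c_i$ to $c_j$. The exchange
\begin{equation}
(\gamma_1,\gamma_2)\mapsto(\gamma_1\triangle\pi,\ \gamma_2\triangle\pi)
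\end{equation}
is an involution preserving $\gamma_1\triangle\gamma_2$ and $t^{\gamma_1}t^{\gamma_2}$. A crossing changes its contribution to $\mathrm{cr}(\gamma_1)+\mathrm{cr}(\gamma_2)$ exactly when it is between $\pi$ and another curve of $\gamma_1\triangle\gamma_2$. A loop crosses $\pi$ an even number of times. Another path crosses $\pi$ an odd number of times exactly when their endpoints interlace. The exchange therefore multiplies the weight by $(-1)^{|i-j|-1}$.

Exchanging along the path from $c_0$ maps the pairs on the left of \eqnref{eq:wick} bijectively onto those pairs on the right for which, in term $j$, that path ends at $c_j$. The signs agree. In each remaining pair of term $j$, the path from $c_j$ ends at some $c_i$ with $i\ne0$. Exchanging along this path gives a pair in term $i$ with the opposite total sign. These pairs cancel, which proves \eqnref{eq:wick}.

\subsection{Fourier transform}

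For $A\subset B$ and $b\in A$, let $s(A,b)=(-1)^k$, where $k$ is the number of elements of $A$ preceding $b$. Apply \eqnref{eq:wick} to $C=\{x\}\cup A$, with the primed and unprimed models interchanged, and then to $C=\{x,y\}\cup A$. This gives
\begin{align}
\av{\sigma_x\sigma_A}&=\sum_{b\in A}s(A,b)\,\av{\sigma_x\sigma_b}\,\av{\sigma_{A\setminus b}}',\label{eq:mom1}\\
\av{\sigma_x\sigma_y\sigma_A}-\av{\sigma_x\sigma_y}\av{\sigma_A}
&=-\Big(\frac{\mathcal Z'}{\mathcal Z}\Big)^2\sum_{b\in A}s(A,b)\,\av{\sigma_x\sigma_b}'\,\av{\sigma_y\sigma_{A\setminus b}}'.\label{eq:mom2}
\end{align}
Both identities hold for all $A\subset B$, since both sides vanish when $|C|$ is odd.

A signed measure $\nu$ on $\{\pm1\}^B$ is determined by its moments $\hat\nu(A)=\sum_\sigma\nu(\sigma)\sigma_A$. Define $\Gamma_b\nu$ in three steps: reverse the spins preceding $b$, replace $\sigma_b$ by a uniform spin, and multiply the measure by $\sigma_b$. None of these steps increases the $\ell^1$ norm. The moments of $\Gamma_b\nu$ are $s(A,b)\hat\nu(A\setminus b)$ for $b\in A$, and zero otherwise.

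Let $\mu$ and $\mu'$ be the laws of $\sigma_B$ in the two models. Equations \eqref{eq:mom1} and \eqref{eq:mom2} are the moments of the identities
\begin{align}
\av{\sigma_x|\sigma_B}\,\mu&=\sum_{b\in B}\av{\sigma_x\sigma_b}\,\Gamma_b\mu',\\
\big(\av{\sigma_x\sigma_y|\sigma_B}-\av{\sigma_x\sigma_y}\big)\,\mu
&=-\Big(\frac{\mathcal Z'}{\mathcal Z}\Big)^2\sum_{b\in B}\av{\sigma_x\sigma_b}'\,\Gamma_b\big[\av{\sigma_y|\sigma_B}'\,\mu'\big].
\end{align}
The measures on which $\Gamma_b$ acts have $\ell^1$ norm at most one. Taking norms proves Eqs.~\eqref{eq:odd} and \eqref{eq:even}. \hfill$\square$

\section{Correlation length and critical point}

\subsection{Finite-size criterion}

Put $B=\partial\Lambda_n$ and $B'=\partial\Lambda_{n+m}$. Let $G$ be the annulus formed by the edges of $\Lambda_{n+m}$ that are not in $\Lambda_n$. Fix $b_0\in B$, and reveal the relative spins $\hat\sigma=(\sigma_b\sigma_{b_0})_{b\in B}$ in addition to $J$ and $\sigma_{B'}$. Given $\hat\sigma$, the bonds of $\Lambda_n$ and its spins relative to $\sigma_{b_0}$ are independent of the bonds and spins of $G$. Therefore
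\begin{equation}
\E[\sigma_0|J,\hat\sigma,\sigma_{B'}]=\E[\sigma_0\sigma_{b_0}|J_{\Lambda_n},\hat\sigma]\;\E[\sigma_{b_0}|J_G,\hat\sigma,\sigma_{B'}].
\end{equation}
By a gauge transformation, the absolute values of the two factors depend only on the errors in $\Lambda_n$ and in $G$, respectively. They are thus independent. The first has mean $\theta_n$. The mean of the second is the correlation between $[B]$ and $[B']$ after both sets are contracted. By \eqnref{eq:contract}, it equals $\tau_{G/B'}([B'],B)$.

The graph $G/B'$ is planar, and $B$ lies on one of its faces. \eqnref{eq:odd}, contraction and screening give
\begin{equation}
\tau_{G/B'}([B'],B)\le\sum_{b\in B}\tau_{G/B'}([B'],b)=\sum_{b\in B}\tau_G(b,B')\le8n\,\theta_m.
\end{equation}
Hence $\theta_{n+m}\le8n\,\theta_n\theta_m$. Iterating gives $\theta_N\le(8n\theta_n)^{\lfloor N/n\rfloor}$, so for every $n$,
\begin{equation}\label{eq:limsup}
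\limsup_{N\to\infty}\frac{\log\theta_N}N\le\frac{\log(8n\theta_n)}n.
\end{equation}
Taking the lower limit in $n$ shows that $n^{-1}\log\theta_n$ converges. Screening and \eqnref{eq:odd} also give
\begin{equation}
t^n\le\max_{\|x\|=n}\tau(0,x)\le\theta_n\le8n\max_{\|x\|=n}\tau(0,x),
\end{equation}
where the first bound comes from keeping a single straight path. Thus the limit in \eqnref{eq:xi} exists, $\xi>0$, and $n^{-1}\log\theta_n\to-1/\xi$. This is the upper bound in \eqnref{eq:theta}. The lower bound is \eqnref{eq:limsup}.

\subsection{Location of the critical point}

By \eqnref{eq:theta}, $\xi<\infty$ if and only if $8n\theta_n<1$ for some $n$. Each $\theta_n$ is continuous and nonincreasing in $p$. The set of such $p$ is therefore an open interval $(p_c,1/2)$.

The information-percolation bound~\cite{InfoPerc} states that $\E\av{\sigma_x\sigma_y}^2$ is at most the probability that $x$ and $y$ are connected in bond percolation of density $t^2$. On $\mathbb Z^2$ this probability decays exponentially when $t^2<1/2$~\cite{Kesten}. This gives the upper bound in \eqnref{eq:pc}.

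If $\xi<\infty$, then $I_c\to0$ by \eqnref{eq:Ic}, whereas successful decoding requires $I_c\to2\log2$. The decoding threshold is thus at most $p_c$. The toric code is decodable for $p\le0.028$~\cite{Dennis}, which gives the lower bound in \eqnref{eq:pc}.

It remains to show that $\xi$ diverges at $p_c$. Stack $k$ copies of the four-tile Wilson line used for \eqnref{eq:Ic}. The product is a function of $J$, bounded by one, whose correlation with $\sigma_{(0,0)}\sigma_{(0,4nk)}$ is at least $\kappa_n^{8k}$. Hence $\tau((0,0),(0,4nk))\ge\kappa_n^{8k}$, and $1/\xi\le(2/n)\log(16n^2/\theta_n)$ for every $n$. Since $\theta_n\ge1/(8n)$ at $p_c$, continuity gives
\begin{equation}
\limsup_{p\downarrow p_c}\frac1{\xi(p)}\le\frac2n\log(128\,n^3).
\end{equation}
Letting $n\to\infty$ proves the claim.

\section{Additional Pauli-$X$ errors}

We now construct $U$ for $p_x>0$, using the path-counting argument of Ref.~\cite{Dennis}. Let $\mathcal C$ be the set of vertices at distance less than $n$ from the boundary of the rectangle $[0,6n]\times[-3n,3n]$. Let $\delta R$ be the set of edges with exactly one endpoint in $R$. For each pattern of eigenvalues of $(A_v)_{v\in\mathcal C}$, fix a smallest set $\hat E$ of edges touching $\mathcal C$ whose $X$ errors produce that pattern. Define
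\begin{equation}
U=(-1)^{|\hat E\cap\delta R|}\prod_{v\in R}A_v,
\end{equation}
where $\hat E$ is regarded as a function of the commuting operators $(A_v)_{v\in\mathcal C}$. This is a Hermitian unitary with the support stated in the main text. Neither of the vertices $(\pm3n,0)$ lies in $\mathcal C$, and exactly one lies in $R$. Therefore $U$ anticommutes with $W_1$ and commutes with $W$.

Let $E$ be the set of actual $X$ errors on edges touching $\mathcal C$. On the corrupted code state, $U$ takes the value $(-1)^{|(E\triangle\hat E)\cap\delta R|}$. The set $E\triangle\hat E$ has even degree at each vertex of $\mathcal C$. It therefore splits into cycles and self-avoiding paths with endpoints outside $\mathcal C$. If $U=-1$, one of these paths joins the inner side of the band $\mathcal C$ to its outer side, and so has length $k\ge2n$. By minimality of $\hat E$, at least half of its edges lie in $E$.

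For a given path, this event has probability at most $[2\sqrt{p_x(1-p_x)}]^k$. There are $O(n)$ possible starting points and at most $4\cdot3^{k-1}$ paths from each. Hence
\begin{equation}
q_n\le O(n)\sum_{k\ge2n}\Big[6\sqrt{p_x(1-p_x)}\Big]^k.
\end{equation}
For $p_x\le0.028$ the bracket is less than $0.99$, so $q_n$ decays exponentially, as required.

\end{document}
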